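\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\FF{\mathbb{F}}
\def\ts{\mathbin{\widetilde\star}}
\def\tr{\operatorname{tr}}
\def\op{\mathrm{op}}

\title[Reverse inequalities for symmetrized contractions]{Reverse inequalities for symmetrized contractions\\ without a sign condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f$ be a real symmetric square-integrable kernel of order $q\ge2$, and let $1\le r\le q-1$. If $f$ has constant sign, an inequality of Fissler and Th\"ale bounds the norm of the contraction $f\star_r^rf$ by a constant times the norm of its symmetrization. We show that such a bound holds for kernels of arbitrary sign precisely if $r=q-1$ or $(q,r)=(3,1)$. For all $(q,r)$ and $\|f\|=1$, it holds in H\"older form with exponent $2^{1-(q-r)}$. The best exponent tends to zero as $q-r\to\infty$, exponentially fast in the range $r>q/2$. As an application, we determine which chaos projections of the square of a Gaussian multiple integral have to vanish in order to force a central limit theorem.
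\end{abstract}

\maketitle

\section{Introduction}

Contraction norms are the standard language of limit theorems for multiple stochastic integrals. By the fourth moment theorem of Nualart and Peccati \cite{NuP}, normalized Gaussian integrals of order $q\ge2$ are asymptotically normal exactly if the contractions $f_n\star_r^rf_n$, $1\le r\le q-1$, of their kernels tend to zero. Criteria of the same kind govern Gamma limits on a Gaussian chaos \cite{NP09}, the universality of homogeneous sums \cite{NPR} and, under additional assumptions, Gamma limits on a Poisson chaos \cite{FT}.

The multiplication formula, however, produces only the \emph{symmetrized} contractions $f\ts_r^rf$. Symmetrization can only decrease a norm, so one is led to look for estimates in the reverse direction. After summation over $r$ such an estimate is classical, see \cite[Lemma 5.2.4]{NPbook}. For a single index $r$, Fissler and Th\"ale \cite[Lemma 5.4]{FT} obtained one for kernels of constant sign, and this is one of the places where a sign condition enters their treatment of fourth order integrals. The moment problem on the Poisson space has since been taken much further by D\"obler and Peccati \cite{DP}, whose carr\'e du champ method avoids such estimates, and by Milesis and Zheng \cite{MZ}. The reverse inequality itself does not seem to have been examined again.

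We ask how much of a single contraction can be lost by symmetrization when the kernel is allowed to change sign. The answer has three parts. First, for normalized kernels the loss is at most a power: the reverse inequality always holds with H\"older exponent $2^{1-(q-r)}$ (Theorem \ref{thm:holder}). Second, apart from the trivial case $r=q-1$, the linear inequality survives for exactly one pair, namely $(q,r)=(3,1)$ (Theorem \ref{thm:linear}). Third, the best exponent tends to zero as $q-r\to\infty$, and for $r>q/2$ it is indeed exponentially small in $q-r$ (Theorem \ref{thm:exponent}). The exceptional pair owes its existence to an identity in commutative algebras that satisfy the Jacobi identity. The counterexamples come from Hurwitz--Radon matrices and from elliptic quadrics over fields of characteristic two.

The closest recent work we know is the description of weak limits of Gaussian polynomials by Herry, Malicet and Poly \cite{HMP} and by Assaad \cite{As}. We borrow from it the idea of variables carrying weights. The statement that the two contractions of a bounded sequence vanish together can presumably also be extracted from \cite[Theorem 2.10]{As}. That route passes through subsequences, so it provides no rate and does not distinguish the cases above.

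On a Gaussian chaos, our results say that the projections of $F^2$ onto the chaoses of orders $2k$ and $2q-2k$ control one another, where $F$ is a normalized integral of order $q$ and $1\le k\le q-1$. In the criteria for normal and Gamma convergence it is therefore enough to check one projection from each such pair, and the choice is free.

Section \ref{sec:prelim} fixes the notation. The three theorems are stated in Section \ref{sec:main} and applied in Section \ref{sec:appl}. Their proofs occupy Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $q\ge2$, $1\le r\le q-1$ and $m=q-r$. Unless stated otherwise, $C$ is a constant which depends only on $q$ and may change from line to line.

\subsection{Contractions}

Let $\mu$ be a non-zero, non-atomic, $\sigma$-finite measure on a Polish space $\mathcal Z$, and let $L^2_s(\mu^q)$ be the space of real symmetric square-integrable functions on $\mathcal Z^q$. We only consider contractions in which all identified variables are integrated out, and abbreviate $\star_r^r$ to $\star_r$. Thus
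\[
f\star_rg\,(x,y)=\int_{\mathcal Z^r}f(z,x)g(z,y)\,\mu^r(\mathrm dz),\qquad x,y\in\mathcal Z^m,
\]
and $f\ts_rg$ is the average of this function over all permutations of its $2m$ arguments. We have
\begin{equation}\label{eq:basic}
\|f\ts_rf\|\le\|f\star_rf\|=\|f\star_{q-r}f\|\le\|f\|^2 .
\end{equation}

These norms are continuous in $f$ and depend only on the Hilbert space structure of $L^2(\mu)$, which is infinite-dimensional. An inequality between them therefore holds on $L_s^2(\mu^q)$ if and only if it holds, with the same constant, for symmetric tensors $f\in(\RR^d)^{\otimes q}$ and all $d$. The proofs are written in this setting. For tensors and matrices, $\|\cdot\|$ is the Euclidean (Hilbert--Schmidt) norm. We write $\|\cdot\|_\op$ for the operator norm and $\preceq$ for the positive semidefinite order.

\subsection{Squares of multiple integrals}

Let $F=I_q(f)$ be the multiple integral of $f$ with respect to a Gaussian measure with control $\mu$, and let $J_p$ be the projection onto the $p$th chaos. Norms of random variables are $L^2$-norms. By the multiplication formula and \cite[Lemma 5.2.4]{NPbook},
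\begin{align}
J_{2q-2r}F^2&=r!\binom qr^2I_{2q-2r}(f\ts_rf),\label{eq:proj}\\
\EE[F^4]-3\EE[F^2]^2&=\sum_{r=1}^{q-1}\bigg(\|J_{2q-2r}F^2\|^2+(q!)^2\binom qr^2\|f\star_rf\|^2\bigg).\label{eq:kappa}
\end{align}

\subsection{Weighted forms}

Real polynomials are equipped with the Fischer scalar product, for which the monomials $z^\alpha/\sqrt{\alpha!}$ are orthonormal. The norm is multiplicative for polynomials in disjoint sets of variables, and $\|z^{\mathsf T}Mz\|^2=2\|M\|^2$ for a symmetric matrix $M$. If $P(z)=\langle f,z^{\otimes q}\rangle$ with $f$ symmetric, then $\|P\|^2=q!\|f\|^2$. Since symmetrization decreases norms, the restriction $K(z,z')\mapsto K(z,z)$ is bounded by a constant depending only on the degree. Hence so is multiplication of polynomials.

Give each variable $z_i$ an integer \emph{weight} $w_i\ge1$, and give $z^\alpha$ and $\partial^\alpha$ the weight $w\cdot\alpha$. A \emph{weighted form of degree $q$} is a polynomial $P$ all of whose monomials have weight $q$. We put
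\[
K_rP(z,z')=\sum_{w\cdot\alpha=r}\frac{\partial^\alpha P(z)\,\partial^\alpha P(z')}{\alpha!},\qquad S_rP(z)=K_rP(z,z).
\]
If all weights equal one and $P(z)=\langle f,z^{\otimes q}\rangle$, then $\|K_rP\|$ and $\|S_rP\|$ coincide with $\|f\star_rf\|$ and $\|f\ts_rf\|$ up to positive factors depending on $q$ and $r$. Finally, for any finite family of polynomials,
\begin{equation}\label{eq:gram}
\Big\|\sum_kR_k(z)R_k(z')\Big\|^2=\sum_{k,l}\langle R_k,R_l\rangle^2 .
\end{equation}
In particular, omitting some of the derivatives in $K_rP$ can only decrease its norm.

\section{Reverse inequalities}\label{sec:main}

We begin with the two known estimates against which our results should be read.

\subsection{Sums of contractions and kernels of constant sign}

The fourth cumulant in \eqref{eq:kappa} can also be written as a positive combination of symmetrized contraction norms alone \cite[Lemma 5.2.4]{NPbook}. Consequently,
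\begin{equation}\label{eq:sum}
\sum_{r=1}^{q-1}\|f\star_rf\|^2\le C\sum_{r=1}^{q-1}\|f\ts_rf\|^2 .
\end{equation}
This says nothing about the smallness of one contraction when another stays away from zero, as happens for non-central limits. For a single index one has the following.

\begin{proposition}[see Lemma 5.4 in \cite{FT}]\label{prop:FT}
If $f\in L_s^2(\mu^q)$ has constant sign and satisfies the integrability assumptions {\rm(A)} of \cite{FT}, then
\[
\|f\ts_rf\|^2\ge2\binom{2m}{m}^{-1}\|f\star_rf\|^2 .
\]
\end{proposition}

Its proof expands the left-hand side as a sum over permutations and discards terms, which the sign condition makes non-negative.

\subsection{Kernels of arbitrary sign}

\begin{definition}[Admissible exponents]
A number $\theta\in(0,1]$ is \emph{admissible} for $(q,r)$ if there is a constant $C=C(q,r,\theta)$ such that
\begin{equation}\label{eq:adm}
\|f\star_rf\|\le C\,\|f\ts_rf\|^{\theta}\,\|f\|^{2-2\theta}\qquad\text{for all }f\in L_s^2(\mu^q).
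\end{equation}
The supremum of the admissible exponents is denoted by $\theta_{q,r}$.
\end{definition}

By \eqref{eq:basic}, the inequality becomes stronger as $\theta$ grows. The case $\theta=1$ is Proposition \ref{prop:FT} without the sign condition and with an unspecified constant.

\begin{theorem}[H\"older inequality]\label{thm:holder}
For all $q\ge2$ and $1\le r\le q-1$, the exponent $2^{1-(q-r)}$ is admissible. In particular, for a bounded sequence $(f_n)$ in $L^2_s(\mu^q)$, one has $\|f_n\ts_rf_n\|\to0$ if and only if $\|f_n\star_rf_n\|\to0$.
\end{theorem}

\begin{theorem}[Linear inequality]\label{thm:linear}
Let $q\ge2$ and $1\le r\le q-1$. There is a constant $C$ such that
\[
\|f\star_rf\|\le C\,\|f\ts_rf\|\qquad\text{for all }f\in L_s^2(\mu^q)
\]
if and only if $r=q-1$ or $(q,r)=(3,1)$.
\end{theorem}

\begin{theorem}[Decay of the best exponent]\label{thm:exponent}
Let $q\ge2$, $1\le r\le q-1$ and $m=q-r$.
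\begin{enumerate}
\item[(a)] If $r>q/2$ or $(q,r)=(4,2)$, then $2^{1-m}\le\theta_{q,r}\le(3/4)^{\lfloor(m+2)/4\rfloor}$.
\item[(b)] In all cases, $\theta_{q,r}\le(3/4)^{\lfloor\sqrt{m/32}\rfloor}$.
\end{enumerate}
\end{theorem}

Thus $\log(1/\theta_{q,r})$ is of exact order $m$ if $r>q/2$ and $m\ge2$. Part (b) includes the middle contraction $r=q/2$, which is the one responsible for Gamma limits. We do not determine the exact exponents. For instance, for $q\ge4$ we obtain $1/2\le\theta_{q,q-2}\le3/4$.

\begin{remark}
For $(q,r)=(3,1)$ the constant $1/3$ of Proposition \ref{prop:FT} does not survive. Cartan \cite{Ca} found a harmonic cubic $P(x)=\langle f,x^{\otimes3}\rangle$ with $|\nabla P|^2=9|x|^4$ in dimension $d=26$. For this tensor, $3(f\ts_1f)_{ijkl}=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$, and summing over $k=l$ gives $2f\star_2f=(d+2)I$. Hence
\[
\frac{\|f\ts_1f\|^2}{\|f\star_1f\|^2}=\frac{d(d+2)/3}{d(d+2)^2/4}=\frac1{21}.
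\]
\end{remark}

\section{Application to squares of multiple integrals}\label{sec:appl}

\subsection{A reflection principle}

\begin{corollary}\label{cor:refl}
Let $F=I_q(f)$ be a Gaussian multiple integral with $\EE[F^2]=1$. For $1\le k\le q-1$,
\[
\|J_{2q-2k}F^2\|\le C\,\|J_{2k}F^2\|^{2^{1-k}} .
\]
If $k<q/2$, the exponent cannot be replaced by one larger than $(3/4)^{\lfloor(k+2)/4\rfloor}$. If $q=3$, then
\[
\|J_4F^2\|^2\le\EE[F^4]-3\le C\,\|J_4F^2\|^2 .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:basic}, $\|f\ts_kf\|\le\|f\star_{q-k}f\|$. The first claim now follows from Theorem \ref{thm:holder} with $r=q-k$ and \eqref{eq:proj}. The second is verified at the end of Section \ref{sec:exp}. The third follows from \eqref{eq:basic}--\eqref{eq:kappa} and Theorem \ref{thm:linear}.
\end{proof}

\subsection{Normal and Gamma limits}

Let $\overline\Gamma_\nu$ be the law of $2X-\nu$, where $X$ is Gamma distributed with shape $\nu/2$ and rate one.

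\begin{corollary}\label{cor:limits}
Let $q\ge2$ and $\mathcal A\subset\{1,\ldots,q-1\}$. For a sequence of Gaussian multiple integrals $F_n=I_q(f_n)$, consider the condition
\begin{equation}\label{eq:A}
\lim_{n\to\infty}\|J_{2k}F_n^2\|=0\qquad\text{for all }k\in\mathcal A .
\end{equation}
\begin{enumerate}
\item[(a)] Every sequence with $\EE[F_n^2]\to1$ and \eqref{eq:A} converges in distribution to $\mathcal N(0,1)$ if and only if $\mathcal A$ meets each of the sets $\{k,q-k\}$, $1\le k\le q/2$.
\item[(b)] Let $q$ be even, let $q/2\notin\mathcal A$, and let $\mathcal A$ meet $\{k,q-k\}$ for each $1\le k<q/2$. If $\EE[F_n^2]\to2\nu>0$, then $F_n$ converges in distribution to $\overline\Gamma_\nu$ if and only if \eqref{eq:A} holds and $\|J_qF_n^2-4F_n\|\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:holder}, \eqref{eq:basic} and \eqref{eq:proj}, condition \eqref{eq:A} means that $\|f_n\star_rf_n\|\to0$ whenever $r$ or $q-r$ lies in $\mathcal A$. The sufficiency in (a) then follows from \cite[Theorem 1]{NuP}. For (b), \cite[Theorem 1.2]{NP09} states that Gamma convergence is equivalent to $\|f_n\star_rf_n\|\to0$ for $r\ne q/2$ together with $\|(q/2)!\binom q{q/2}^2f_n\ts_{q/2}f_n-4f_n\|\to0$. By \eqref{eq:proj}, this is the asserted condition.

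Suppose that $\mathcal A$ misses $\{k,q-k\}$. Apply Lemma \ref{lem:weights} below to $P=z_1z_2$ with weights $k$ and $q-k$. Here $\|P\|=1$, $K_kP\ne0$, and $S_rP=0$ for $r\notin\{k,q-k\}$. The resulting sequence satisfies \eqref{eq:A}, but by \cite[Theorem 1]{NuP} it is not asymptotically normal.
\end{proof}

\section{Proof of Theorems \ref{thm:holder}--\ref{thm:exponent}}\label{sec:proofs}

\subsection{Strategy of the proof}

The tensor $f\star_rf$ is a positive semidefinite matrix, and $f\ts_rf$ is the sum of squares which has it as a Gram matrix. This positivity replaces the sign condition. In Section \ref{sec:holder} we test the matrix against tensor products with fewer and fewer factors, losing a square root at each step. In Section \ref{sec:cubic} we view a tensor of order three as a multiplication table. The Jacobi identity then holds approximately if $f\ts_1f$ is small, and this leads to a contradiction.

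The counterexamples are built from weighted forms, which Section \ref{sec:weights} converts into kernels. Section \ref{sec:HR} disproves the linear inequality in the remaining cases other than $(4,2)$. That case and Theorem \ref{thm:exponent} follow in Section \ref{sec:exp} from a sum of squares identity established in Section \ref{sec:quadric}.

\subsection{Proof of the H\"older inequality}\label{sec:holder}

If $m=1$, then $f\star_rf$ is already symmetric. So let $m\ge2$ and $\|f\|=1$. Write
\[
T=f\star_rf=\sum_kg_k\otimes g_k,\qquad\sigma=\|f\ts_rf\|\le1,
\]
where the symmetric tensors $g_k$ of order $m$ arise by fixing $r$ indices of $f$. On $(\RR^d)^{\otimes m}$ define a seminorm by $|u|_T^2=\sum_k\langle g_k,u\rangle^2$. It depends only on the symmetrization of $u$, and $|\langle T,u\otimes v\rangle|\le|u|_T|v|_T$. Since $\sum_k\|g_k\|^2=1$,
\begin{equation}\label{eq:bessel}
\sum_\alpha|e_\alpha|_T^2\le1\qquad\text{for every orthonormal family }(e_\alpha).
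\end{equation}

A \emph{type} is a vector $\lambda=(\lambda_1,\ldots,\lambda_m)$ of non-negative integers with $\sum_jj\lambda_j=m$. Its \emph{length} is $\sum_j\lambda_j$. A \emph{product of type $\lambda$} is a tensor product of unit tensors, $\lambda_j$ of which have order $j$, with the indices arranged in any order. Let $\beta(\lambda)\le1$ be the supremum of $|u|_T$ over these products. Let $\beta_\ell$ be the maximum of $\beta(\lambda)$ over the types of length $\ell$. Merging two factors shows that $\beta_{\ell+1}\le\beta_\ell$. Polarization among the factors of equal order gives
\begin{equation}\label{eq:polar}
\beta(\lambda)\le C\sup\big|u_1^{\otimes\lambda_1}\otimes\cdots\otimes u_m^{\otimes\lambda_m}\big|_T,
\end{equation}
where $u_j$ ranges over the unit tensors of order $j$.

\begin{lemma}\label{lem:start}
One has $\beta_{m-1}^2\le C\sigma$.
\end{lemma}

\begin{proof}
Let $e$ be a unit vector, let $A\succeq0$ with $\|A\|\le1$, and let $t\in[0,1]$. Let $X_t$ be Gaussian with mean $e$ and covariance $tA$. By Wick's formula, $\EE[X_t^{\otimes2m}]$ is a sum of a bounded number of tensor products of copies of $e$ and $tA$, so its norm is at most $C$. Jensen's inequality yields
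\[
\big|\EE[X_t^{\otimes m}]\big|_T^2\le\EE\langle T,X_t^{\otimes2m}\rangle=\big\langle f\ts_rf,\EE[X_t^{\otimes2m}]\big\rangle\le C\sigma .
\]
Now $\EE[X_t^{\otimes m}]$ is a polynomial in $t$ of degree at most $m/2$. Its linear coefficient is the symmetrization of $\binom m2A\otimes e^{\otimes(m-2)}$, and is a fixed linear combination of finitely many of its values on $[0,1]$. Hence $|A\otimes e^{\otimes(m-2)}|_T^2\le C\sigma$. This extends to every matrix $A$ of norm one by splitting its symmetric part into positive and negative parts. The only type of length $m-1$ is $(m-2,1,0,\ldots,0)$, so \eqref{eq:polar} concludes the proof.
\end{proof}

The next step splits tensors along their singular vectors, a device familiar from the regularity lemma of De and Servedio \cite{DS}.

\begin{lemma}\label{lem:step}
For $1\le\ell\le m-2$, one has $\beta_\ell^2\le C(\sigma+\beta_{\ell+1})$.
\end{lemma}

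\begin{proof}
Let $\lambda$ have length $\ell$ and let $u=u_1^{\otimes\lambda_1}\otimes\cdots\otimes u_m^{\otimes\lambda_m}$ be as in \eqref{eq:polar}. Then
\[
\frac1{(2m)!}\sum_\pi\langle T,(u\otimes u)(\pi)\rangle=\langle f\ts_rf,u\otimes u\rangle\le\sigma,
\]
where $\pi$ runs over the permutations of the $2m$ indices. Each $\pi$ distributes the indices of the $2\ell$ factors of $u\otimes u$ between the first and the second half of $T$. There are three possibilities.

(i) No factor is split, and both halves have type $\lambda$. The term then equals $|u|_T^2$. This case includes the identity permutation.

(ii) No factor is split, and the halves have types $\lambda'\ne\lambda''$. Then $\lambda'+\lambda''=2\lambda$, and the term has modulus at most $\beta(\lambda')\beta(\lambda'')$. This is at most $\beta_{\ell+1}$ unless both types have length $\ell$.

(iii) Some factor is split. Taking the singular value decomposition of every split factor, we obtain
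\[
(u\otimes u)(\pi)=\sum_\alpha s_\alpha\,e_\alpha\otimes e'_\alpha,\qquad\sum_\alpha s_\alpha^2=1 .
\]
Here $(e_\alpha)$ and $(e'_\alpha)$ are orthonormal families of products of two fixed types, whose lengths add up to at least $2\ell+1$. Say the first length exceeds $\ell$. By the Cauchy--Schwarz inequality and \eqref{eq:bessel}, the term has modulus at most $\beta_{\ell+1}\sum_\alpha|s_\alpha|\,|e'_\alpha|_T\le\beta_{\ell+1}$.

Together with \eqref{eq:polar}, this gives a constant $C_0\ge1$ such that
\begin{equation}\label{eq:rec}
\beta(\lambda)^2\le C_0\big(\sigma+\beta_{\ell+1}+\max\beta(\lambda')\beta(\lambda'')\big).
\end{equation}
The maximum is over distinct types of length $\ell$ with sum $2\lambda$, and is zero if there are none. Choose $\lambda$ of length $\ell$ so as to maximize $(2C_0)^{|\lambda|^2}\beta(\lambda)$, where $|\lambda|^2=\sum_j\lambda_j^2$. Since $|\lambda'|^2+|\lambda''|^2\ge2|\lambda|^2+2$, the maximum in \eqref{eq:rec} is then at most $(2C_0)^{-2}\beta(\lambda)^2$ and can be absorbed into the left-hand side. It remains to note that $\beta_\ell\le(2C_0)^{m^2}\beta(\lambda)$.
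\end{proof}

The two lemmas give $\beta_{m-j}\le C\sigma^{2^{-j}}$ for $1\le j\le m-1$. Since $\|T\|^2\le\|T\|_\op\tr T=\beta_1^2$, Theorem \ref{thm:holder} follows.\qed

\subsection{Proof of the linear inequality for $(q,r)=(3,1)$}\label{sec:cubic}

We use the following algebraic fact. Every real commutative, not necessarily associative, algebra in which
\[
\mathrm{Jac}(x,y,z):=(xy)z+(yz)x+(zx)y=0
\]
holds identically also satisfies
\begin{equation}\label{eq:HJPS}
\Big(\big(((x_1x_2)(x_3x_4))(x_5x_6)\big)(x_7x_8)\Big)x_9=0 .
\end{equation}
This is \cite[Lemma 3]{HJPS}; see \cite[Section 1]{Zu} for this formulation and for references to further proofs. All that matters below is that some multilinear monomial vanishes. This also follows from Zelmanov's solvability theorem for Jordan nil-algebras of bounded index \cite{Ze}.

For a symmetric tensor $g$ of order three, let $\rho(g)=g\star_2g$. This matrix is positive semidefinite and has trace $\|g\|^2$. Moreover, $\|g\star_1h\|^2=\tr(\rho(g)\rho(h))$. We first treat tensors for which $\rho(g)$ is close to a multiple of the identity.

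\begin{lemma}\label{lem:flat}
There is an absolute constant $C$ such that every symmetric $g\in(\RR^d)^{\otimes3}$ with $\rho(g)\preceq tI$, $t>0$, satisfies
\[
t^2d\le C\big(\|g\ts_1g\|^2+t^2d-t\|g\|^2\big).
\]
\end{lemma}

\begin{proof}
By scaling, let $t=1$. Define a commutative product on $\RR^d$ by $\langle xy,z\rangle=\langle g,x\otimes y\otimes z\rangle$. The associated map $\mathsf M:\RR^d\otimes\RR^d\to\RR^d$ satisfies $\mathsf M\mathsf M^*=\rho(g)$, so $\|\mathsf M\|_\op\le1$. A multilinear monomial $w$ of degree $k$ defines a map $\mathsf M_w:(\RR^d)^{\otimes k}\to\RR^d$. Put $\Pi_w=\mathsf M_w\mathsf M_w^*$, so that $0\preceq\Pi_w\preceq I$.

If $w=w'w''$, then $\Pi_w=\mathsf M(\Pi_{w'}\otimes\Pi_{w''})\mathsf M^*$. From
\[
\Pi_{w'}\otimes\Pi_{w''}\succeq I\otimes I-(I-\Pi_{w'})\otimes I-I\otimes(I-\Pi_{w''})
\]
and $\tr\big(\mathsf M(A\otimes I)\mathsf M^*\big)=\tr(\rho(g)A)\le\tr A$ for $A\succeq0$, we get
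\[
d-\tr\Pi_w\le(d-\|g\|^2)+(d-\tr\Pi_{w'})+(d-\tr\Pi_{w''}).
\]
In degree one $\Pi_w=I$. By induction, the monomial $w$ in \eqref{eq:HJPS} satisfies
\begin{equation}\label{eq:treelow}
d\le\|\mathsf M_w\|^2+8(d-\|g\|^2).
\end{equation}

On the other hand, apply \eqref{eq:HJPS} to the free commutative algebra modulo the Jacobi identity. It shows that, in the free commutative algebra, $w$ is a fixed finite linear combination of expressions
\[
(\cdots(\mathrm{Jac}(w_1,w_2,w_3)\,w_4)\cdots)\,w_k,
\]
where the $w_i$ are monomials which together contain each variable once. Evaluate these expressions in our algebra. The tensor of $\mathrm{Jac}$ is $3\,g\ts_1g$. Since $\langle xy,z\rangle=\langle x,yz\rangle$, the tensor of each expression arises from that of $\mathrm{Jac}$ by repeatedly applying $\mathsf M^*$ to one index, which does not increase the norm. Hence $\|\mathsf M_w\|\le C\|g\ts_1g\|$, and \eqref{eq:treelow} proves the lemma.
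\end{proof}

Now let $f$ be symmetric of order three with $\|f\star_1f\|=1$. Put $\sigma=\|f\ts_1f\|$, so that $0<\sigma\le1$ by Theorem \ref{thm:holder}. We have to bound $\sigma$ from below. After a rotation and the removal of unused coordinates, $\rho(f)$ is diagonal with entries $\rho_i>0$, and
\[
\sum_{i,j,k}\rho_if_{ijk}^2=\sum_i\rho_i^2=1 .
\]

We first show that $f$ mostly couples indices with similar values of $\rho_i$. The matrices $M_i=(f_{ijk})_{j,k}$ are mutually orthogonal with $\|M_i\|^2=\rho_i$. Set
\[
E_{ijk}=3\sum_{a,b}(f\ts_1f)_{jkab}\,f_{iab}=\rho_if_{ijk}+2\tr(M_iM_jM_k).
\]
Bessel's inequality gives $\sum_{i,j,k}E_{ijk}^2/\rho_i\le9\sigma^2$. The trace is symmetric in $i,j,k$, so $(\rho_i-\rho_j)f_{ijk}=E_{ijk}-E_{jik}$. Therefore
\[
\sum_{i,j,k}\frac{(\rho_i-\rho_j)^2}{\rho_i+\rho_j}f_{ijk}^2\le\sum_{i,j,k}\Big(\frac{E_{ijk}^2}{\rho_i}+\frac{E_{jik}^2}{\rho_j}\Big)\le18\sigma^2,
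\]
and by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:close}
\sum_{i,j,k}|\rho_i-\rho_j|f_{ijk}^2\le6\sigma .
\end{equation}

Next we cut $f$ into blocks. Let $\delta=\sqrt\sigma$, let $U$ be uniform on $[0,1]$, and group the indices into classes according to the value of $\lfloor U+\delta^{-1}\log\rho_i\rfloor$. The probability $p_{ij}$ that $i$ and $j$ are separated is at most $\min\{1,\delta^{-1}|\log(\rho_i/\rho_j)|\}$. Thus
\[
\rho_ip_{ij}\le\min\{\rho_i,\rho_j\}\,p_{ij}+|\rho_i-\rho_j|\le2\delta^{-1}|\rho_i-\rho_j| .
\]
Let $g$ keep those entries of $f$ whose three indices lie in one class, and let $h=f-g$. By \eqref{eq:close}, we can fix $U$ such that
\[
\eta:=\sum_{i,j,k}\rho_ih_{ijk}^2\le24\sigma/\delta=24\sqrt\sigma .
\]

Both $\rho(g)$ and $\rho(f)$ are block diagonal. For $x$ supported in one class, the sum of squares $\langle x,\rho(g)x\rangle=\sum_{j,k}(\sum_ix_ig_{ijk})^2$ is a part of the corresponding sum for $f$. Hence $\rho(g)\preceq\rho(f)$, so that $\|g\star_1h\|^2\le\|h\star_1f\|^2=\eta$. As $f\star_1f-g\star_1g=h\star_1f+g\star_1h$, we obtain
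\[
\|g\ts_1g\|\le\sigma+2\sqrt\eta .
\]

For a class $b$, let $g_b$ be the corresponding block of $g$, let $d_b$ be the size of $b$, and let $t_b=\max_{i\in b}\rho_i$. Then $\rho(g_b)\preceq t_bI$ and
\[
1\le\sum_bt_b^2d_b\le e^{2\delta},\qquad\sum_bt_b\|g_b\|^2\ge1-\eta,\qquad\sum_b\|g_b\ts_1g_b\|^2=\|g\ts_1g\|^2 .
\]
Summing Lemma \ref{lem:flat} over the classes yields
\[
1\le C\big((\sigma+2\sqrt\eta)^2+e^{2\delta}-1+\eta\big)\le C'\sqrt\sigma
\]
with an absolute constant $C'$. This proves the `if' part of Theorem \ref{thm:linear}.\qed

\subsection{From weighted forms to kernels}\label{sec:weights}

The following lemma is a special case of the principle that, in the limit, contractions only pair whole variables of equal weight; see \cite[Theorem 2.10 and Section 5]{As}. We include a direct proof.

\begin{lemma}\label{lem:weights}
For every weighted form $P$ of degree $q$ there are forms $P_N$ of degree $q$, in variables of weight one, such that for every $r$, as $N\to\infty$,
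\[
\|P_N\|\to\|P\|,\qquad\|K_rP_N\|\to\|K_rP\|,\qquad\|S_rP_N\|\to\|S_rP\| .
\]
Consequently, if $\theta$ is admissible for $(q,r)$, then all weighted forms of degree $q$ satisfy
\begin{equation}\label{eq:admP}
\|K_rP\|\le C(q,r,\theta)\,\|S_rP\|^\theta\,\|P\|^{2-2\theta}.
\end{equation}
\end{lemma}

\begin{proof}
Put $Z_i(x)=N^{-1/2}\sum_{t=1}^N\prod_{j=1}^{w_i}x_{itj}$. Let $U_N$ be the substitution $z=Z(x)$, and set $P_N=U_NP$. The polynomials $Z^\alpha$ are mutually orthogonal, and $\|Z^\alpha\|^2\to\alpha!$ by the multinomial theorem. Thus $U_N^*U_N\to I$ on the finite-dimensional space of polynomials in $z$ of degree at most $2q$.

Identify a polynomial in two sets of variables with its matrix in the orthonormal monomial bases. By Taylor's formula, $K_rP=\Lambda\Lambda^*$, where $\Lambda$ is the part of $P(z+z')$ of weight $r$ in $z'$. In the same way $K_rP_N=\Lambda_N\Lambda_N^*$. We have
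\[
Z_i(x+y)=Z_i(x)+Z_i(y)+\sum_\omega Z_{i,\omega},\qquad Z_{i,\omega}=N^{-1/2}\sum_{t=1}^N\prod_{j\in\omega}x_{itj}\prod_{j\notin\omega}y_{itj},
\]
where $\omega$ runs over the non-empty proper subsets of $\{1,\ldots,w_i\}$. Hence $P_N(x+y)-P(Z(x)+Z(y))$ is a sum of a bounded number of terms $Z_{i,\omega}R$ with $\|R\|=O(1)$.

As a matrix, such a term equals $N^{-1/2}\sum_ta_tRb_t^*$, where $a_t$ and $b_t$ are the multiplications by the two monomials in $Z_{i,\omega}$. Their adjoints are partial derivatives. On polynomials of degree at most $q$, the operators $\sum_ta_ta_t^*$ and $\sum_tb_tb_t^*$ are diagonal with entries at most $2^q$. By the Cauchy--Schwarz inequality, the term has operator norm at most $2^qN^{-1/2}\|R\|$.

It follows that $\Lambda_N=U_N\Lambda U_N^*+E_N$ with $\|E_N\|=O(1)$ and $\|E_N\|_\op\to0$. Using $\|XY\|\le\|X\|\|Y\|_\op$, we find $\|\Lambda_N\Lambda_N^*-U_N\Lambda\Lambda^*U_N^*\|\to0$. In other words,
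\[
\big\|K_rP_N(x,x')-K_rP(Z(x),Z(x'))\big\|\to0 .
\]
This remains true after setting $x'=x$. The three limits now follow from $U_N^*U_N\to I$.
\end{proof}

\subsection{Failure of the linear inequality}\label{sec:HR}

Let $q\ge4$, $m\ge2$ and $(q,r)\ne(4,2)$. For every $k$ there are real symmetric, pairwise anticommuting $D\times D$ matrices $A_1,\ldots,A_k$ with $A_i^2=I$, where $D=2^k$. One may take
\[
A_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(k-i)} .
\]
With $A(x)=\sum_ix_iA_i$, this gives the classical Hurwitz--Radon identity $|A(x)v|^2=|x|^2|v|^2$, see \cite{Sh}. Each of the $D$ components of $A(x)v$ has squared norm $k$. By \eqref{eq:gram},
\begin{equation}\label{eq:HR}
\big\|\langle A(x)v,A(x')v'\rangle\big\|^2\ge k^2D,\qquad\text{whereas}\qquad\big\||x|^2|v|^2\big\|^2=4kD .
\end{equation}

Suppose first that $r\ne m$. Put $b=1$ if $r\ge2$, and $b=2$ if $r=1$. Then $b\ne r$, and $b<m$ because $q\ge4$. Let
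\[
P=\langle u,A(x)v\rangle,
\]
where the coordinates of $u$, $x$ and $v$ have weights $r$, $b$ and $m-b$. The non-zero derivatives of weight $r$ are the first derivatives in $u$ and, if $m-b=r$, those in $v$. Hence $S_rP$ equals $|x|^2|v|^2$ or $|x|^2(|u|^2+|v|^2)$. By \eqref{eq:HR}, $\|S_rP\|^2\le8kD$ and $\|K_rP\|^2\ge k^2D$.

Suppose next that $r=m\ge3$. Let
\[
P=\langle A(x)v,A(y)u\rangle,
\]
with weight $1$ for $x,y$ and weight $m-1$ for $u,v$. A non-zero derivative of weight $m$ involves one coordinate of $(x,y)$ and one of $(u,v)$. Those in $(y,u)$ contribute $k\langle A(x)v,A(x')v'\rangle$ to $K_rP$, so $\|K_rP\|^2\ge k^4D$. Summing the squares of all these derivatives gives
\[
S_rP=k(|x|^2+|y|^2)(|u|^2+|v|^2),\qquad\|S_rP\|^2=16k^3D .
\]

In both cases, \eqref{eq:admP} with $\theta=1$ fails as $k\to\infty$. The remaining pair $(4,2)$ is covered by Theorem \ref{thm:exponent}(a), whose proof will therefore complete that of Theorem \ref{thm:linear}.

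\subsection{A sum of squares identity from elliptic quadrics}\label{sec:quadric}

The ratio obtained above grows only logarithmically with the dimension. To gain a power, we write $|x|^4$ on $\RR^d$ as a sum of about $d^{3/2}$ squares of orthogonal quadratic forms of equal norm. Two known ingredients are combined. The squared Pauli expectations of a vector are invariant under the symplectic Fourier transform \cite{GNW}, and the Gauss sums of an elliptic quadric have negative sign, as in the theory of two-weight codes \cite{CK}.

\begin{lemma}\label{lem:quadric}
Let $s\ge2$ be a power of two, $d=2s^2$ and $n=(s-1)(s^2+1)$. There are real symmetric orthogonal $d\times d$ matrices $M_1,\ldots,M_n$ such that the forms $p_a(x)=x^{\mathsf T}M_ax/\sqrt{2d}$ are orthonormal and
\begin{equation}\label{eq:quadric}
\sum_{a=1}^np_a(x)^2=\frac{s-1}{2d}\,|x|^4 .
\end{equation}
\end{lemma}

\begin{proof}
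On the four-dimensional $\FF_s$-space $V=\FF_s\times\FF_s\times\FF_{s^2}$, consider the quadratic form $Q(a)=a_1a_2+a_3^{s+1}$. Its polar form $B(a,b)=Q(a+b)+Q(a)+Q(b)$ is alternating and non-degenerate. Let $\chi=(-1)^{\mathrm{Tr}}$, where $\mathrm{Tr}:\FF_s\to\FF_2$ is the trace.

The map $a_3\mapsto a_3^{s+1}$ takes every non-zero value in $\FF_s$ exactly $s+1$ times. Hence, for $t\ne0$,
\[
\sum_{a\in V}\chi(tQ(a))=s\,\big(1-(s+1)\big)=-s^2 .
\]
Since $\mathbf 1\{Q=0\}=s^{-1}\sum_{t\in\FF_s}\chi(tQ)$, the form $Q$ has $s^3-s^2+s=n+1$ zeros. Moreover, the identity $tQ(a)+B(a,b)=tQ(a+b/t)+Q(b)/t$ gives
\begin{equation}\label{eq:gauss}
\sum_{a\in V}\chi\big(tQ(a)+B(a,b)\big)=-s^2\chi(Q(b)/t),\qquad t\ne0 .
\end{equation}

Choose a symplectic $\FF_2$-basis for $\mathrm{Tr}\circ B$, and use it to index the tensor products of $2\log_2s$ Pauli matrices by $V$. These are Hermitian unitary matrices $W_a$ on $\CC^{s^2}$ with
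\[
W_0=I,\qquad W_aW_b=\chi(B(a,b))W_bW_a,\qquad\tr(W_aW_b)=s^2\,\mathbf 1\{a=b\}.
\]
For $z\in\CC^{s^2}$ put $\pi_a=z^*W_az\in\RR$. Then $zz^*=s^{-2}\sum_b\pi_bW_b$, and so
\begin{equation}\label{eq:selfdual}
\pi_a^2=\tr(W_azz^*W_azz^*)=s^{-2}\sum_{b\in V}\chi(B(a,b))\,\pi_b^2 .
\end{equation}
Let $E_t=\sum_a\chi(tQ(a))\pi_a^2$. The case $a=0$ of \eqref{eq:selfdual} says that $E_0=s^2|z|^4$. By \eqref{eq:gauss} and \eqref{eq:selfdual}, $E_t=-E_{1/t}$ for $t\ne0$, whence $\sum_{t\ne0}E_t=0$. Therefore
\[
\sum_{Q(a)=0}\pi_a^2=s^{-1}\sum_{t\in\FF_s}E_t=s|z|^4 .
\]
Remove the term $\pi_0^2=|z|^4$, and let the $M_a$ be the remaining $n$ matrices $W_a$, regarded as real maps on $\CC^{s^2}=\RR^d$. They are symmetric and orthogonal, and $\tr(M_aM_b)=d\,\mathbf 1\{a=b\}$.
\end{proof}

Each further four degrees now allow us to raise the small quantity to the power $4/3$.

\begin{lemma}\label{lem:iterate}
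Let $j\ge1$. For arbitrarily small $\varepsilon>0$ there are finitely many forms $R_k$ and a form $H$, all of ordinary degree $4j-2$, such that
\[
1\le\sum_k\|R_k\|^2\le8j,\qquad\sum_{k,l}\langle R_k,R_l\rangle^2\ge\varepsilon^2,\qquad\sum_kR_k^2=H^2,\qquad\|H\|^2\le\varepsilon^{(4/3)^j}.
\]
\end{lemma}

\begin{proof}
For $j=1$ take $R_a=p_a/\sqrt n$ from Lemma \ref{lem:quadric}, and $\varepsilon=s^{-3/2}$. The first sum equals $1$, and the second equals $1/n\ge\varepsilon^2$. As $\||x|^2\|^2=2d$, we have $\|H\|^2=(s-1)/n\le s^{-2}=\varepsilon^{4/3}$.

Suppose that $(R_k)$ and $H$ have been constructed for $j$, and put $\delta=\varepsilon^{(4/3)^j}<1$. Apply Lemma \ref{lem:quadric} with the power of two $s$ for which $s^{-3}\le\delta<8s^{-3}$. In new variables $y,y'\in\RR^d$ define
\[
g=\frac1{\sqrt n}\sum_ap_a(y)p_a(y'),\qquad h_{ab}=\frac{p_a(y)p_b(y')-p_b(y)p_a(y')}{\sqrt n},\qquad H_0=\frac{s-1}{2d\sqrt n}\,|y|^2|y'|^2 .
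\]
Lagrange's identity and \eqref{eq:quadric} give $g^2+\sum_{a<b}h_{ab}^2=H_0^2$. Furthermore,
\[
\|g\|=1,\qquad\sum_{a<b}\|h_{ab}\|^2=n-1\le s^3,\qquad\|H_0\|^2=\frac{(s-1)^2}n\le\frac1s .
\]

The new family consists of all $R_kg$ and all $Hh_{ab}$, $a<b$. Its sum of squares is $(HH_0)^2$, and $\|HH_0\|^2\le\delta/s\le\delta^{4/3}$. The sum of the squared norms grows by at most $\delta s^3<8$. The forms $R_kg$ have the same scalar products as the $R_k$, so the second property persists.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exponent}}\label{sec:exp}

The lower bound is Theorem \ref{thm:holder}. For the upper bounds, fix $j\ge1$, put $L=4j-2$, and take the family from Lemma \ref{lem:iterate}. Replacing the vector $(R_k)$ by its image under an orthogonal matrix affects none of the stated properties. We may thus assume that the $R_k$ are non-zero and mutually orthogonal. We shall construct weighted forms $P$ of degree $q$ with
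\begin{equation}\label{eq:goal}
1\le\|P\|^2\le8j,\qquad\|K_rP\|\ge\varepsilon,\qquad\|S_rP\|\le C\varepsilon^{(4/3)^j}.
\end{equation}
Letting $\varepsilon\to0$ in \eqref{eq:admP} then gives $\theta_{q,r}\le(3/4)^j$. For $j=0$ this bound is trivial.

Let $a\ge1$ be an integer with $aL\le m$. Give all variables of $R_k$ the weight $a$. If $aL<m$, also multiply every $R_k$ by the same new variable of weight $m-aL$. The resulting weighted forms $R_k^{(a)}$ have degree $m$ and the same scalar products as the $R_k$. Their sum of squares has norm at most $C\|H\|^2$. The weights of their non-zero derivatives lie in
\[
\Sigma_a=\{ia:0\le i\le L\}\cup\{m-ia:0\le i\le L\}.
\]

\emph{The case $r\ne m$.} If $r\notin\Sigma_a$, take new variables $u_k$ of weight $r$ and set
\begin{equation}\label{eq:P}
P=\sum_ku_kR_k^{(a)} .
\end{equation}
The only non-zero derivatives of weight $r$ are $\partial_{u_k}P=R_k^{(a)}$, so \eqref{eq:goal} holds.

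If $r>m$, we can take $a=1$ as soon as $L\le m$, that is, for $j\le\lfloor(m+2)/4\rfloor$. This proves (a), and hence (b), for $r>q/2$.

If $r<m$, take $j=\lfloor\sqrt{m/32}\rfloor$, so that $L(2L+1)<m$. Now $r\in\Sigma_a$ forces $a=r/i$ or $a=(m-r)/i$ for some $1\le i\le L$. Hence some $a\le2L+1$ satisfies $r\notin\Sigma_a$.

\emph{The case $r=m$.} Take again $j=\lfloor\sqrt{m/32}\rfloor$. Then $L(L+1)<m-L$, and therefore $\Sigma_1\cap\Sigma_{L+1}=\{0,m\}$. In disjoint sets of variables $x$ and $y$, put
\[
P=\sum_k\|R_k\|^{-1}R_k^{(1)}(x)\,R_k^{(L+1)}(y).
\]
Each $\Sigma_a$ is invariant under $t\mapsto m-t$. A non-zero derivative of weight $m$ thus acts on $x$ only or on $y$ only. For weighted forms $R,R'$ of degree $m$, one has $\sum_{w\cdot\alpha=m}\partial^\alpha R\,\partial^\alpha R'/\alpha!=\langle R,R'\rangle$. By orthogonality, $\|P\|^2=\sum_k\|R_k\|^2$ and
\[
K_mP=\sum_kR_k^{(1)}(x)R_k^{(1)}(x')+\sum_kR_k^{(L+1)}(y)R_k^{(L+1)}(y').
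\]
This gives \eqref{eq:goal} and completes the proof of (b).

\emph{The pair $(4,2)$.} With the notation of Lemma \ref{lem:quadric} and independent uniform signs $\xi_a$, let
\[
P=\sum_a\xi_a\,p_a(x)p_a(y),
\]
all weights being one. Then $\|P\|^2=n$. The second derivatives in $x$ alone contribute $\sum_ap_a(y)p_a(y')$ to $K_2P$, so $\|K_2P\|\ge\sqrt n$. Moreover,
\[
S_2P=\frac{s-1}{2d}\big(|x|^4+|y|^4\big)+\sum_{a,b}\xi_a\xi_b\,\gamma_{ab}(x)\gamma_{ab}(y),
\]
where $\gamma_{ab}(x)=\langle\nabla p_a(x),\nabla p_b(x)\rangle=\frac2d\,x^{\mathsf T}M_aM_bx$. The first term has norm $O(s)$, since $\||x|^4\|\le Cd$. As $M_aM_b$ is orthogonal, $\|\gamma_{ab}(x)\gamma_{ab}(y)\|\le8/d$. The terms with $a=b$ therefore have total norm at most $8n/d$. The sum of the others has expected squared norm at most $2(8n/d)^2$.

Since $n/d\le s/2$, some choice of signs gives $\|S_2P\|\le Cs$. As $n\sim s^3$ for $s\to\infty$, inequality \eqref{eq:admP} forces $3/2\le\theta+3(1-\theta)$, that is, $\theta\le3/4$. This completes the proofs of Theorems \ref{thm:exponent} and \ref{thm:linear}.\qed

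\medskip

It remains to verify the second claim of Corollary \ref{cor:refl}. For $2\le k<q/2$, take \eqref{eq:P} with $m=k$, $r=q-k$, $a=1$ and $j=\lfloor(k+2)/4\rfloor$. Derivatives of weight $k$ do not involve the variables $u_l$, so
\[
S_kP=\sum_{l,l'}\langle R_l,R_{l'}\rangle u_lu_{l'}
\]
has norm at least $\varepsilon$, while $\|S_{q-k}P\|\le C\varepsilon^{(4/3)^j}$. For $k=1$, take $P=n^{-1/2}\sum_{l=1}^nu_lx_l$ with weights $q-1$ and $1$; both norms then equal $\sqrt{2/n}$. In either case, Lemma \ref{lem:weights} and \eqref{eq:proj} give the claim.\qed

\end{document}
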